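# Bias Bounties Without a Holdout Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bias bounty, outside participants propose improvements to a model on groups of their choosing, and the organizer checks them on a trusted holdout set. Such a program cannot help a group that the holdout fails to represent. Globus-Harris, Kearns and Roth asked how to handle improvements supported by new data, which may be cherry-picked. We show that a bounty can be run with no trusted data at all.

Each participant submits a group, a model, a rough estimate of the group's size, and $\tilde O(1/\epsilon^2)$ labelled examples from the group. Groups may be tiny, overlapping and adaptively chosen. If everyone is honest, our algorithm maintains one model that is always within $\epsilon$, on every submitted group, of every model submitted or deployed so far. If $k$ submissions are arbitrary, the error beyond this guarantee, summed over all honest groups, is $O(k\log(1/\epsilon))$. Both bounds are optimal up to logarithmic factors. They rest on a new update rule under which a group of mass $\mu$ needs only $O(\log(1/\mu)/\epsilon)$ corrections, however many other groups are improved. This bound is optimal, while decision list updates can need $\Omega(1/\mu)$ corrections.

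## 1 Introduction

A trained model often fails on people whom its developers did not think about. Bias bounties respond by asking outsiders to look for these failures. Globus-Harris, Kearns and Roth [2022] gave the idea an algorithmic form. A "bias hunter" submits a group $g$ and a model $h$ that beats the deployed model on $g$. The organizer confirms this on a holdout set and patches the model, repairing any earlier group that the patch has hurt.

Everything here depends on the holdout set. To detect an improvement of $\epsilon$ on a group of mass $\mu$, it must be a representative sample of size $\Omega(1/(\mu\epsilon^2))$. Yet a group overlooked in training has probably been overlooked in evaluation too. The parties able to collect its data, such as a clinic or a language community, are the hunters themselves. Globus-Harris et al. call this dependence on the organizer's data the primary limitation of their framework. They leave open how to validate improvements on new datasets, where nothing is held out and the examples may be cherry-picked.

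It is tempting to let each hunter's dataset serve as the holdout for its own group. This runs into two problems. First, groups overlap, so even true improvements elsewhere can damage a group again and again. Each repair reveals something about that group's dataset, and a small dataset supports only a limited number of adaptive decisions. Second, one fabricated dataset for a large group can overwrite the model on every other group, and keep doing so after each repair. The organizer has no evidence with which to settle the dispute.

In this work we give a bounty algorithm that solves both problems. It handles $U$ submissions on groups of mass at least $\mu$, and has the following properties.

- **The organizer needs no data, labelled or unlabelled.** Hunters submit a group, a model, a dataset, and an estimate of the group's mass within a factor of two. Groups and models can be arbitrarily complex.

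- **One small dataset protects a group for the whole program.** Each hunter supplies $\tilde O(1/\epsilon^2)$ examples, once, with only polylogarithmic dependence on $U$ and $1/\mu$. Up to these factors, this is the cost of comparing two fixed models on the group. If all hunters are honest, then on each group the deployed model stays within $\epsilon$ of every submitted model and of all its own earlier versions.

- **Each group converges quickly on its own.** Under our update rule, any sequence of true $\epsilon$-improvements contains at most $O(\log(1/\mu)/\epsilon)$ improvements on any one group of mass $\mu$. No rule that sees only the proposed improvements does better (Theorems 8 and 9).

- **A dishonest submission does about one group's worth of harm.** Suppose $k$ hunters cherry-pick, fabricate, misreport their sizes and collude. The error beyond $\epsilon$, summed over all honest hunters, is $O(k\log(1/\epsilon))$. This does not grow with $U$, even if every dishonest group contains every honest one. The algorithm does not know $k$. This is our main result (Theorem 11), and harm $\Omega(k)$ is unavoidable.

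- **Trusted labels are needed only in proportion to dishonesty.** An organizer who can sample individuals and pay to label them can remove the harm using $O(k\log(U/\delta)/\epsilon^2)$ labels, where $\delta$ is the failure probability. With high probability it buys none when everyone is honest. This too is optimal up to a logarithm (Theorems 12 and 13).

### 1.1 Limitations and Open Questions

We address missing *groups*. Globus-Harris et al. also ask about missing *features*, which we do not resolve: each dataset must record the features that the other submissions use. An honest dataset must also be a fresh sample from its group, kept hidden from other hunters as a holdout would be. Our models are randomized unless the loss is convex.

Our guarantees concern the groups of honest hunters. Overall error is covered if some honest submission names the whole population. Without trusted data, no algorithm can recognize a fabricated submission about people whom no honest submission covers, and we do not propose a payment scheme.

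It is open whether the factor $\log(1/\epsilon)$ in the harm can be removed, and whether the size estimates can be dropped in Theorem 11. They are not needed in Theorems 8 and 12.

### 1.2 Related Work

We build on the framework of Globus-Harris et al. [2022], which was tested further by Globus-Harris et al. [2024]. We borrow its device of treating earlier deployed models as candidate repairs. The goal of competing with a benchmark on every group comes from Blum and Lykouris [2020] and Rothblum and Yona [2021]. Its sample complexity has been studied by Tosh and Hsu [2022], Zhang et al. [2026], Bergam et al. [2026] and Okoroafor [2026]. These sample complexity results use a trusted sample from the whole population. The analyses of patching rules in this literature, including the fixed fractional step of Zhang et al., bound the *total* number of updates. We know of no earlier bound for each group that is logarithmic in $1/\mu$ when groups arrive online.

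Our update rule is closest to sleeping experts [Freund et al., 1997; Blum and Mansour, 2007] and to the distribution-weighted combination of Mansour et al. [2008]. From these we take weighted mixtures that depend on $x$, and the method of bounding one weight by the total. Sleeping experts algorithms adjust every awake expert in every round. Ours consults only the group making a claim, and its stakes never decrease.

Collaborative learning [Blum et al., 2017] also has participants who supply their own data. Qiao [2018] allows adversarial participants but gives each user a separate classifier, after observing that a shared one cannot serve all honest users. Our lower bound on harm repeats his example $k$ times. Theorem 11 shows that in our setting this is essentially the worst that can happen. Other work assumes that honest sources share one distribution [Konstantinov et al., 2020], uses a trusted sample [Charikar et al., 2017; Konstantinov and Lampert, 2019], or bounds the effect on a group by the corruption inside it [Hu et al., 2024]. Limiting each participant's influence through an account goes back at least to Resnick and Sami [2007].

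Finally, Gribelyuk et al. [2026] answer $K$ adaptive statistical queries to accuracy $\alpha$ with $\tilde O(\sqrt K/\alpha+1/\alpha^2)$ samples, nearly matching Steinke and Ullman [2015]. Used as a black box, this would make our datasets polynomial in $U$. Section 4.1 adapts their hierarchy of mutually correcting sample blocks, with description length [Blum and Hardt, 2015; Dwork et al., 2015] in place of differential privacy. That section is a tool, and the hierarchy is their idea.

## 2 Preliminaries

There is an unknown distribution $\mathcal D$ over labelled examples $(x,y)\in\mathcal X\times\mathcal Y$, and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. For a randomized model $f$, we write $\ell(f(x),y)$ for the loss averaged over the model's randomness. Throughout, $\epsilon,\delta,\mu\in(0,1/2]$.

**Definition 1 (Groups and losses).** A *group* is a function $g:\mathcal X\to\{0,1\}$. Its *mass* is $\mathbb E_{\mathcal D}[g(x)]$, and $\mathcal D_g$ is $\mathcal D$ conditioned on $g(x)=1$. The loss of $f$ on $g$ is
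$$L(f,g)=\mathbb E_{(x,y)\sim\mathcal D_g}[\ell(f(x),y)],$$
which we take to be $0$ if $g$ has mass $0$.

The organizer starts with a model $f_0$. In round $i=1,\dots,U$ it receives a submission from hunter $i$ and then deploys a model $f_i$.

**Definition 2 (Submissions).** Submission $i$ consists of a group $g_i$, a model $h_i$, a number $\hat\mu_i\in[\mu,1]$, and a list $S_i$ of $n$ labelled examples. Write $\mu_i$ for the true mass of $g_i$. An adversary who knows $\mathcal D$ and sees all deployed models chooses $(g_i,h_i,\hat\mu_i)$, and secretly makes the submission one of two kinds.

1. In an *honest* submission, $\mu\le\mu_i\le\hat\mu_i\le2\mu_i$, and $S_i\sim\mathcal D_{g_i}^n$ is drawn afresh and hidden from the adversary.
2. In a *dishonest* submission, the adversary chooses $S_i$, and $\hat\mu_i$ need not be related to $\mu_i$.

We write $H$ for the set of honest hunters and $k=U-|H|$.

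Each hunter would like the deployed model to remain, on its group, as good as anything seen so far.

**Definition 3 (Regret and harm).** Let $\mathcal H_j=\{h_1,\dots,h_j,f_0,\dots,f_{j-1}\}$. Define
$$\mathrm{Reg}_i=\max_{i\le j\le U}\ \max_{h\in\mathcal H_j}\big(L(f_j,g_i)-L(h,g_i)\big),\qquad \mathrm{Harm}_\epsilon=\sum_{i\in H}(\mathrm{Reg}_i-\epsilon)_+.$$

Regret is not discounted by the mass of the group. Zero harm means that every honest group is always within $\epsilon$ of the best submitted model, and that its loss never rises by more than $\epsilon$ above any earlier value.

We will use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^b$ with probability at most $e^{-b}$.

## 3 Claims and Staked Updates

We first set the datasets aside and study how to incorporate improvements.

**Definition 4 (Claims).** A *claim* is a pair $(i,h)$, asserting that $h$ beats the current model $f$ on $g_i$. Its *gain* is $L(f,g_i)-L(h,g_i)$. It is *$\epsilon$-true* if its gain is at least $\epsilon$.

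The ListUpdate rule of Globus-Harris et al. replaces $f$ by $h$ on all of $g_i$. This converges overall, but a single group may bear the cost many times.

**Observation 5.** Under ListUpdate, a sequence of $1/2$-true claims can contain $\Omega(1/\mu)$ claims on one group of mass $\mu$.

To see this, let $g$ have mass $\mu$, and take $\Omega(1/\mu)$ disjoint sets $B_j$ of mass $3\mu$ outside it. Let $f_0$ have loss $0$ on $g$ and $1$ elsewhere, and let $h$ have the opposite losses. For each $j$ in turn, $h$ gains $1/2$ on $g\cup B_j$, after which $f_0$ gains $1$ on $g$.

Our remedy is to make a group harder to overrule each time it makes a claim. Fix $\gamma>0$. Each hunter has a *stake* $a_i$, initially $1$. Claims are numbered $t=1,2,\dots$. Claim $t$ has an owner $o(t)$, a model $\pi_t$, and a *deposit* $m_t:\mathcal X\to\mathbb R$ whose initial value is $M_t$. There is also an ownerless deposit $m_0=M_0\equiv1$ with $\pi_0=f_0$. Writing $w=\sum_sm_s$, the current model is
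$$f(x)=\pi_s(x)\quad\text{with probability } m_s(x)/w(x).$$
At each point of its group, a claim withdraws $a_i$ units of the current mixture and deposits slightly more of its own model.

> **Algorithm 1: StakeUpdate$(i,h)$**, executed as claim $t$.
>
> 1. For all $s<t$, let $r_{ts}=a_i\,g_i\,m_s/w$. Then set $m_s\leftarrow m_s-r_{ts}$ for all $s<t$.
> 2. Set $o(t)=i$, $\pi_t=h$, and $m_t=M_t=(1+\gamma)a_ig_i$.
> 3. Set $a_i\leftarrow(1+\gamma)a_i$.

Used alone, this builds a randomized decision list: the new rule fires with probability $m_t(x)/w(x)$, and otherwise the old model is used. Where no other group overlaps $g_i$, that probability is $1$, as in ListUpdate.

Later we will also need to remove a hunter. We do so by undoing the part of its claims that has not already been overwritten.

> **Algorithm 2: Expel$(i)$.**
>
> 1. Mark $i$ as expelled. It makes no further claims.
> 2. Go through all claims $t$ with an expelled owner, from latest to earliest. For each, let $\phi=m_t/M_t$, with $0/0=0$. Set $m_s\leftarrow m_s+\phi\,r_{ts}$ for all $s<t$, and set $m_t\leftarrow0$.

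All operations are pointwise. We can therefore evaluate $f$ at any $x$ by computing the bits $g_i(x)$ and replaying the history at $x$.

**Lemma 6.** After any sequence of these operations, all deposits are nonnegative, $w\ge1$, and the deposits of expelled hunters are zero. Moreover, for every $s$,
$$\sum_{t>s:\ o(t)\text{ not expelled}}r_{ts}\le M_s.\tag{1}$$

*Proof.* We show by induction that there are functions $\psi_t:\mathcal X\to[0,1]$, with $\psi_t\equiv1$ unless $t$ has an expelled owner, such that
$$m_s=\psi_sM_s-\sum_{t>s}\psi_tr_{ts}\ge0\quad\text{for all }s.\tag{2}$$
This implies (1). Since $\sum_{s<t}r_{ts}=M_t/(1+\gamma)$, summing (2) over $s$ gives
$$w=1+\frac{\gamma}{1+\gamma}\sum_{t\ge1}\psi_tM_t.$$
The claims of a hunter $i$ who is not expelled contribute exactly $(a_i-1)g_i$ to the right side. Hence $w\ge\max\{1,a_ig_i\}$.

It follows that $0\le r_{ts}\le m_s$ in StakeUpdate, which therefore preserves (2) with $\psi_t\equiv1$. In a step of Expel, (2) gives $0\le\phi\le\psi_t$, and replacing $\psi_t$ by $\psi_t-\phi$ preserves (2). That step changes no deposit later than $t$, so all expelled deposits end at zero. StakeUpdate keeps them at zero. ∎

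Let $\Delta_t$ be the gain of claim $t$ against the model in force just before it. Its *volume* is $v_t=\mu_ia_i$, where $i=o(t)$ and $a_i$ is the stake just before the claim. The total volume of hunter $i$ is
$$V_i=\sum_{t:\,o(t)=i}v_t=\mu_i(a_i-1)/\gamma.$$
For sets of hunters $A$ and $B$, let $R(A\to B)$ be the amount that $A$ has withdrawn from the deposits of $B$:
$$R(A\to B)=\sum_{t:\,o(t)\in A}\ \sum_{1\le s<t:\,o(s)\in B}\mathbb E_{\mathcal D}[r_{ts}(x)].$$

The next lemma drives all of our upper bounds on claims and harm. It says that a set of hunters can keep making real gains only by overwriting the deposits of outsiders.

**Lemma 7.** Let $A$ be any set of hunters who have not been expelled, and let $A^c$ be all other hunters. Then
$$\sum_{t:\,o(t)\in A}v_t(\Delta_t-\gamma)\le1+R(A\to A^c).\tag{3}$$
Also, for every hunter $i$ and every set $B$, we have $R(A\to i)\le(1+\gamma)V_i$ and $R(i\to B)\le V_i$.

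*Proof.* Write $L_t=L(\pi_t,g_{o(t)})$. Claim $t$ withdraws each model in proportion to its weight in the current mixture, so
$$v_t(L_t+\Delta_t)=\sum_{s<t}\mathbb E_{\mathcal D}\big[r_{ts}(x)\,\ell(\pi_s(x),y)\big].$$
Sum this over the claims of $A$, and collect the right side by $s$.

- By (1), the term $s=0$ contributes at most $1$.
- By (1), a claim $s$ owned by $A$ contributes at most $(1+\gamma)v_sL_s\le v_s(L_s+\gamma)$.
- Since $\ell\le1$, the remaining terms contribute at most $R(A\to A^c)$.

Cancelling the terms $v_tL_t$ gives (3). The last two bounds follow by taking expectations in (1) and in $\sum_{s<t}r_{ts}=M_t/(1+\gamma)$. ∎

**Theorem 8.** Apply StakeUpdate with $\gamma=\epsilon/2$ to any sequence of $\epsilon$-true claims, from any number of hunters. Then each hunter $i$ makes at most $\frac3\epsilon\ln(1+1/\mu_i)$ claims.

*Proof.* Take $A$ to be all hunters in (3). Since $\Delta_t-\gamma\ge\gamma$, we get
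$$\sum_i\mu_i(a_i-1)=\gamma\sum_iV_i\le1.$$
After $c$ claims by $i$, therefore, $(1+\gamma)^c=a_i\le1+1/\mu_i$. Finally, $\ln(1+\epsilon/2)\ge\epsilon/3$. ∎

Note that the rule does not use the masses $\mu_i$.

### 3.1 A Matching Lower Bound

A group considered alone needs at most $1/\epsilon$ corrections. We now show that the extra logarithm in Theorem 8 is the true price of sharing a model.

**Theorem 9.** Let $\epsilon$ be smaller than an absolute constant, and let $N=1/\mu\ge\epsilon^{-3}$ be an integer. Consider any update rule, possibly randomized, that sees only the claims, their groups and the marginal distribution of $x$. There is a classification problem with label set $[0,1]$ and $0/1$ loss, and an adaptive sequence of $\epsilon$-true claims on groups of mass at least $\mu$, for which the largest number of claims on one group has expectation $\Omega(\log(1/\mu)/\epsilon)$.

The idea is to offer a model that helps a few unknown points greatly and hurts the others slightly. The rule can find the first kind only by provoking claims from the second.

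*Proof.* Let $x$ be uniform on $\{1,\dots,N\}$. Put $p=16\epsilon$ and $T=\lfloor\ln N/(4p)\rfloor$. Draw independent geometric variables $\sigma(x)\in\{1,2,\dots\}$ with success probability $p$, and independent uniform labels $\nu_1,\nu_2,\ldots\in[0,1]$. The label of $x$ is $0$ with probability $2\epsilon$ and $\nu_{\sigma(x)}$ otherwise. Let $G_j=\{x:\sigma(x)\ge j\}$.

The adversary runs phases $j=1,\dots,T$. To *inspect* $x$ in phase $j$ is to look at whether $\sigma(x)=j$. The phase repeats the following step until it has inspected $\lceil|G_j|/4\rceil$ points.

- If the current model predicts $\nu_j$ with probability at least $1/2$ at some point of $G_j$ not yet inspected in this phase, inspect the first such $x$. If $\sigma(x)>j$, claim the constant model $0$ on $\{x\}$.
- Otherwise, claim the constant model $\nu_j$ on $G_j$.

If a phase reaches $T$ claims on $G_j$, the adversary stops making claims. For the analysis, it then completes all remaining inspections in index order.

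Let $\bar N=\mathbb E|G_{T+1}|=N(1-p)^T\ge\sqrt N$. Call the run *good* if $\bar N/2\le|G_{T+1}|\le2\bar N$ and each phase $j$ leaves uninspected at least $p|G_j|/2$ points with $\sigma(x)=j$. Given the history through a phase, each of its uninspected points has $\sigma(x)=j$ independently with probability $p$. Since $p\sqrt N\ge N^{1/6}$, Chernoff bounds show that the run is good with probability $1-e^{-\Omega(N^{1/6})}$.

In a good run all claims are $\epsilon$-true, almost surely. Indeed, the run through phase $j$ is independent of $\nu_{j+1},\nu_{j+2},\dots$, so the model gives these labels probability zero. When a claim is made on $\{x\}$, the model thus has accuracy at most $\epsilon$ there, while the constant $0$ has accuracy $2\epsilon$. When a claim is made on $G_j$, its gain is at least
$$\frac p2\cdot\frac12\cdot(1-2\epsilon)-2\epsilon\ge\epsilon.$$

Let $Z$ be the total number of inspections of points that lie in $G_{T+1}$. Phase $j$ makes at least $N(1-p)^{j-1}/4$ inspections in expectation. Given the past, each inspected point lies in $G_{T+1}$ with probability $(1-p)^{T-j+1}$. So $\mathbb EZ\ge T\bar N/4$, and always $Z\le TN$.

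In a good run, some $x\in G_{T+1}$ is inspected at least $Z/(2\bar N)$ times, and at most $T$ times. Each of these inspections produces a claim on $\{x\}$, unless some group has already received $T$ claims. Good runs therefore contribute at least $T/8-o(1)$ to the expected maximum. An adversary who halts rather than make a claim that is not $\epsilon$-true behaves identically on good runs. Averaging fixes $\sigma$ and $\nu$. ∎

Two obstacles separate Theorem 8 from a bounty program.

1. Claims must be found and checked using a small dataset that is consulted after every update.
2. Dishonest datasets produce false claims, and we cannot tell which claims these are.

## 4 Obtaining Claims from Untrusted Data

We deal with the first obstacle in Section 4.1. We deal with the second in Section 4.2 without trusted data, and in Section 4.3 with a little.

### 4.1 Reusing a Small Dataset

We need to answer at most $K$ adaptive questions of the form "is $Pq\ge\theta$?". Here $q$ takes values in $[-1,1]$, and $Pq$ is its mean under the distribution $P$ of the dataset. The questioner stops after at most $C\ge2$ positive answers.

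Following Gribelyuk et al. [2026], we split the data into a chain of blocks and reweight neighboring blocks whenever they disagree. Given an accuracy $\gamma$ and a failure probability $\beta$, set
$$J=\lceil\log_2C\rceil+1,\qquad\tau=\frac\gamma J,\qquad\eta=\min\Big\{\frac\tau{12},\frac1{8C}\Big\},$$
$$T=4(K+C),\qquad\Lambda=\ln\frac{4J(T+1)}\beta,\qquad n_0=\Big\lceil\frac{19\Lambda}{\eta\tau}\Big\rceil.$$
There are $J$ blocks of $n_0$ examples. Write $\mathbb E_l$, $\mathrm{Var}_l$ and $\mathrm{Cov}_l$ for empirical moments on block $l$. Block $l$ keeps a function $F_l$, initially zero, and estimates $Pq$ by
$$\mathrm{est}_l(q)=\mathbb E_l\,q-4\,\mathrm{Cov}_l(F_l,q).$$

> **Algorithm 3: Checker**, on query $(q,\theta)$.
>
> 1. If $C$ corrections have been made in total, go to step 3.
> 2. For $l=1,\dots,J-1$ and $\sigma=\pm1$, test whether $\sigma\,(\mathrm{est}_l(q)-\mathrm{est}_{l+1}(q))>\tau$. At the first positive test, make a *correction at $l$*: set $F_l\leftarrow F_l+2\eta\sigma q$ and $F_{l+1}\leftarrow F_{l+1}-\eta\sigma q$, and return to step 1.
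> 3. Answer $\top$ if $\mathrm{est}_1(q)\ge\theta$, and $\bot$ otherwise.

**Lemma 10.** Suppose the examples are i.i.d. from $P$, and the questioner learns about them only through the answers. With probability at least $1-\beta$, every query answered $\top$ has $Pq\ge\theta-\gamma$, and every query answered $\bot$ has $Pq\le\theta+\gamma$. The number of examples is
$$Jn_0=O\left(\Big(\frac{\log^3C}{\gamma^2}+\frac{C\log^2C}{\gamma}\Big)\log\frac{K+C}\beta\right).$$

*Proof.* For $1\le l<J$, let $c_l$ count the corrections at $l$ so far. Let $c_0\le C$ count the answers $\top$, and put $c_J=0$. Define
$$W=\sum_{l=1}^{J-1}2^lc_l,\qquad\Psi_l=\mathbb E_lF_l-PF_l-2\,\mathrm{Var}_l(F_l),\qquad\Psi=\sum_{l=1}^J2^l\Psi_l.$$
Adding $zq$ to $F_l$ changes $\Psi_l$ by $z(\mathrm{est}_l(q)-Pq)-2z^2\mathrm{Var}_l(q)$. In a correction at $l$ the terms in $Pq$ cancel, so $\Psi$ rises by at least $2^l(2\eta\tau-12\eta^2)\ge2^l\eta\tau$. Thus $\Psi\ge\eta\tau W$.

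For an upper bound on $\Psi$, note that always $|F_l|\le2\eta C\le1/4$. Fix any $F$ with $|F|\le1/4$, and let $\zeta=F-PF$. Since $|\zeta|\le1/2$, we have $e^{\zeta-\zeta^2}\le1+\zeta$. By Markov's inequality, $\mathbb E_l\zeta-\mathbb E_l\zeta^2\le b/n_0$ except with probability $e^{-b}$. If $\mathbb E_l\zeta\ge0$, then $\mathbb E_l\zeta^2\le\mathrm{Var}_l(F)+\mathbb E_l\zeta/2$, and so
$$\mathbb E_l\zeta-2\,\mathrm{Var}_l(F)\le2b/n_0.\tag{4}$$
If $\mathbb E_l\zeta<0$, then (4) is trivial.

Now fix the questioner's randomness and all blocks except $l$. The run depends on block $l$ only through the outcomes of the tests in steps 2 and 3 that involve it. There are at most $T$ such tests, and $c_{l-1}+c_l$ of them have been positive. At most $(T+1)^{c+1}$ outcome strings have $c$ positives, and each string determines $F_l$. Apply (4) to each with $b=(c+1)\Lambda$. Over all strings and blocks, the failure probability is at most $J\sum_{c\ge0}(\beta/4J)^{c+1}\le\beta/2$. Otherwise, at all times,
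$$\eta\tau W\le\Psi\le\frac{2\Lambda}{n_0}\sum_{l=1}^J2^l(c_{l-1}+c_l+1)\le\frac{2\Lambda}{n_0}\big(2C+3W+2^{J+1}\big).$$
Recall that $C\le2^{J-1}<2C$. If $W\ge2^{J-1}$, the right side is at most $18\Lambda W/n_0<\eta\tau W$, a contradiction. Hence $W<2^{J-1}$. So fewer than $C$ corrections are ever made, and none is made at $J-1$.

Thus $F_J=0$, and the queries coincide with those of the run in which every test involving block $J$ is declared negative. Those queries are independent of block $J$. By Hoeffding's inequality they all satisfy $|\mathbb E_Jq-Pq|\le\tau$, except with probability $2Ke^{-n_0\tau^2/2}\le\beta/2$. When an answer is given, neighboring estimates differ by at most $\tau$. Therefore $|\mathrm{est}_1(q)-Pq|\le J\tau=\gamma$. ∎

With $C=\tilde O(1/\epsilon)$, as Theorem 8 suggests, $\tilde O(1/\epsilon^2)$ examples suffice.

### 4.2 Bounties with No Trusted Data

A false claim does damage in proportion to its volume, so we limit each hunter's *spending*
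$$u_i=\hat\mu_i(a_i-1).$$
The more a hunter has spent, the larger the gain we require of its next claim. This alone is not enough, because a hunter can understate the size of its group. We therefore also let hunters measure one another. Whenever a hunter makes a claim, we use a few of its examples to see whose deposits it overwrites, and we *bill* their owners. A hunter whose bill is far more than its declared size could explain is expelled.

Set
$$\gamma=\frac\epsilon8,\qquad Q=1+\ln\frac1\gamma,\qquad C=\Big\lceil\frac{\ln(1+Q/\mu)}{\ln(1+\gamma)}\Big\rceil,$$
$$K=2U^2(C+1),\qquad\beta=\frac\delta{2U},\qquad n_1=\Big\lceil2\ln\frac{4U}\delta\Big\rceil.$$
A hunter is *eligible* if it has not been expelled and $\gamma e^{u_i}<1$.

> **Algorithm 4: OpenBounty**, in round $j$.
>
> 1. Start a Checker for hunter $j$ on $Jn_0$ examples of $S_j$. Reserve $Cn_1$ other examples of $S_j$ for billing. Set $j$'s bill to $0$.
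> 2. For each eligible $i\le j$ and each $h\in\mathcal H_j$, ask $i$'s Checker the query
> $$q(x,y)=\ell(f(x),y)-\ell(h(x),y),\qquad\theta=\gamma(2+e^{u_i}).$$
> At the first answer $\top$, do the following and restart step 2.
>    - (a) Take $n_1$ unused billing examples of $i$. For each such $x$ and each hunter $i'$, add to the bill of $i'$ the amount
>    $$\frac{\gamma\hat\mu_ia_i}{n_1}\sum_{s:\,o(s)=i'}\frac{m_s(x)}{w(x)}.$$
>    - (b) Run StakeUpdate$(i,h)$.
>    - (c) Expel every hunter whose bill exceeds $10Q$.
> 3. When a full pass returns only $\bot$, deploy $f_j=f$.

**Theorem 11.** OpenBounty uses
$$n=O\left(\frac1{\epsilon^2}\log^4\frac U{\mu\epsilon\delta}\right)$$
examples per submission and has no other access to $\mathcal D$. It performs $\mathrm{poly}(U,1/\epsilon,\log(1/\mu),\log(1/\delta))$ arithmetic operations and evaluations of the loss and the submitted functions. For every distribution and every adversary, with probability at least $1-\delta$,
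$$\mathrm{Harm}_\epsilon\le170\,k\ln(22/\epsilon).$$
In particular, if all submissions are honest, every hunter has regret at most $\epsilon$.

At a high level, an honest hunter can have large regret only if it has been expelled or has spent a lot. Expelling an honest hunter takes at least one dishonest hunter's entire spending. By Lemma 7, honest hunters can spend a lot only by overwriting the deposits of outsiders. The bills measure exactly this, so we never need to know how large a dishonest group really is.

*Proof.* **Bounds that hold for all datasets.** A claim by $i$ raises $u_i$ by $\gamma\hat\mu_ia_i=\gamma(u_i+\hat\mu_i)$. It is made only when $u_i<Q-1$, so this increase is at most $\gamma Q\le1$. Hence $u_i\le Q$ always. The bills issued by a claim total at most this increase, so each hunter issues at most $Q$ in bills. Expelled hunters have no deposits and are not billed again, so no bill exceeds $10Q+1$. Note also that $Q\ge3$.

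A claim requires $a_i<1+Q/\mu$, so each hunter makes at most $C$ claims. There are thus at most $U(C+1)$ passes, each asking at most $2U$ queries of any Checker. This justifies the parameters $K$ and $C$. Since $C=O(\epsilon^{-1}\log(1/(\mu\epsilon)))$, the bound on $n=Jn_0+Cn_1$ follows from Lemma 10. At any $x$, every model we use is a mixture of $f_0,h_1,\dots,h_U$, with weights computable by replaying the history. This gives the running time.

**Two good events.** The rest of the process sees the examples of an honest Checker only through its answers. By Lemma 10, all honest Checkers are $\gamma$-accurate, except with probability $\delta/2$.

Let $Z_i$ be the part of $i$'s bill issued by honest hunters. Reveal billing examples one at a time as they are used, and let $\bar Z_i$ be the sum of the conditional expectations of the increments of $Z_i$. Each billing example of an honest $j$ is a fresh draw from $\mathcal D_{g_j}$. So a claim $t$ by $j$ adds
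$$\gamma\,\frac{\hat\mu_j}{\mu_j}\sum_{s<t:\,o(s)=i}\mathbb E_{\mathcal D}[r_{ts}]$$
to $\bar Z_i$. It follows that $\gamma R(H\to i)\le\bar Z_i\le2\gamma R(H\to i)$.

The increments of $n_1Z_i$ lie in $[0,1]$. Any $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So $e^{n_1(Z_i-2\bar Z_i)}$ and $e^{n_1(\bar Z_i/2-Z_i)}$ are supermartingales. Apply Ville's inequality with $b=\ln(4U/\delta)\le n_1/2$. Except with probability $\delta/2$, every hunter $i$ satisfies
$$Z_i\le4\gamma R(H\to i)+1\qquad\text{and}\qquad\gamma R(H\to i)\le2Z_i+1.\tag{5}$$
Assume both good events, and consider the end of the run. Let $A$ be the honest hunters who were never expelled, and let $A'=H\setminus A$.

**Few honest hunters are expelled.** For honest $i$ we have $\gamma V_i\le u_i\le Q$. Lemma 7 then gives
$$\gamma R(A\to A')\le\tfrac98Q|A'|\qquad\text{and}\qquad\gamma R(A'\to A')\le Q|A'|.$$
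Each member of $A'$ has a bill above $10Q$, and dishonest hunters issue at most $kQ$ in total. By (5),
$$10Q|A'|\le kQ+4\gamma R(H\to A')+|A'|\le kQ+9Q|A'|.$$
Thus $|A'|\le k$, and so $|A^c|\le2k$.

**The remaining honest hunters spend little.** By (5) and the bound on bills,
$$\gamma R(A\to A^c)\le|A^c|\,(20Q+3)\le42kQ.\tag{6}$$
Consider a claim $t$ by an honest hunter that raises its spending from $u$ to $u'$. The Checker answered $\top$, so $\Delta_t-\gamma\ge\gamma e^u$. Also $u'-u\le\min\{1,2\gamma v_t\}$. Since $e^z-1\le2z$ on $[0,1]$,
$$v_t(\Delta_t-\gamma)\ge\tfrac12(u'-u)e^u\ge\tfrac14(e^{u'}-e^u).$$
These terms telescope for each hunter, so (3) gives
$$\sum_{i\in A}(e^{u_i}-1)\le4+4R(A\to A^c).\tag{7}$$

**Low spending means low regret.** Let $i\in A$, and consider any round $j\ge i$. If $i$ is eligible when $f_j$ is deployed, its Checker has just answered $\bot$ for every $h\in\mathcal H_j$. Then
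$$L(f_j,g_i)-L(h,g_i)\le\gamma(3+e^{u_i}).$$
If $i$ is not eligible, the same bound holds because $\gamma e^{u_i}\ge1$. Spending never decreases and $\epsilon=8\gamma$, so in terms of final spending,
$$\mathrm{Reg}_i-\epsilon\le\gamma\big((e^{u_i}-1)-4\big).$$
Nonnegative numbers $z_i$ satisfy $\sum_i(z_i-4)_+\le(\sum_iz_i-4)_+$. By (7) and (6),
$$\sum_{i\in A}(\mathrm{Reg}_i-\epsilon)_+\le4\gamma R(A\to A^c)\le168kQ.$$
The hunters in $A'$ add at most $k$. Since $Q\le\ln(22/\epsilon)$, the theorem follows. ∎

**Remark.** If $\mathcal Y$ is convex and the loss is convex in the prediction, we can query and deploy the deterministic average $\sum_sm_s\pi_s/w$ instead. By Jensen's inequality, a claim gains at least as much against the mixture as against the average. Theorems 8 and 11 then hold with the same proofs.

### 4.3 Removing the Harm with Audits

Suppose now that the organizer can draw unlabelled individuals from $\mathcal D$, for instance from deployment traffic, and can pay to label them. Checking each submission separately would cost order $U/\epsilon^2$ labels. Instead we audit each claim at a rate proportional to its volume. By Lemma 7, the total volume stays small unless someone is lying.

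Keep $\gamma=\epsilon/8$, and set $\rho=\gamma\delta/4$ and $\Theta=(2/\gamma)\ln(8U/\delta)$. Let $C$ be the least integer with
$$\mu\big((1+\gamma)^C-1\big)>1+2U\Theta/\rho.$$
Use Checkers with this $C$, with $K=2U^2(C+1)$ and with $\beta=\delta/(4U)$. Each hunter has a *score*, initially $0$. A hunter is now eligible until it fails an audit or has made $C$ claims. There are no bills or expulsions, and the estimates $\hat\mu_i$ are ignored.

> **Algorithm 5: AuditedBounty.** Run Algorithm 4 with the fixed threshold $\theta=7\gamma$, replacing (a)–(c) by the following.
>
> - (a) Draw $\mathrm{Poisson}(\rho a_i)$ unlabelled individuals, and buy labels for those in $g_i$.
> - (b) For each labelled $(x,y)$, add $q(x,y)-4\gamma$ to $i$'s score.
> - (c) If the score is below $-\Theta$, then $i$ fails the audit. Otherwise run StakeUpdate$(i,h)$.

The expected number of unlabelled draws is polynomial in $U$, $1/\mu$, $1/\epsilon$ and $\log(1/\delta)$. We count labels.

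**Theorem 12.** AuditedBounty uses $O(\epsilon^{-2}\log^4(U/(\mu\epsilon\delta)))$ examples per submission. With probability at least $1-\delta$, every honest hunter has regret at most $\epsilon$, and the organizer buys $O(k\log(U/\delta)/\epsilon^2)$ labels. On this event it buys none if $k=0$.

*Proof.* The dataset size follows from Lemma 10. So does the accuracy of all honest Checkers, except with probability $\delta/4$.

An audit of hunter $i$ labels $\mathrm{Poisson}(\lambda)$ fresh examples from $\mathcal D_{g_i}$, where $\lambda=\rho\mu_ia_i$. Each adds to the score a variable $Y$ with $|Y|\le3/2$ and mean $\Delta-4\gamma$, where $\Delta$ is the gain of the claim. For $z=\pm\gamma/2$, the total increment $X$ therefore satisfies
$$\ln\mathbb Ee^{zX}=\lambda\,\mathbb E[e^{zY}-1]\le\lambda\big(z(\Delta-4\gamma)+2\gamma|z|\big).$$
By Ville's inequality, except with probability $\delta/4$, every hunter satisfies after each of its audits
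$$\Big|\,\mathrm{score}-\sum\lambda(\Delta-4\gamma)\Big|\le2\gamma\sum\lambda+\Theta,\tag{8}$$
where the sums run over its audits so far.

Honest claims have $\Delta\ge6\gamma$, so by (8) honest hunters never fail an audit. For a dishonest hunter, apply (8) after the last audit that it passed, when its score was at least $-\Theta$. This gives
$$\rho\sum_{t:\,o(t)=i}v_t(\Delta_t-\gamma)\ge\gamma\rho V_i-2\Theta.$$
Honest hunters satisfy the same bound without the term $2\Theta$. Let $V=\sum_iV_i$. Applying (3) to the set of all hunters yields
$$\gamma V\le1+2k\Theta/\rho.\tag{9}$$
An honest hunter has $\mu(a_i-1)\le\gamma V$, so it never reaches $C$ claims. It is thus always eligible, and its regret is at most $\theta+\gamma=\epsilon$.

It remains to count labels. Let $\bar\lambda$ be the sum of the intensities $\lambda$ of all audits. Passed audits contribute $\rho V$. Each dishonest hunter fails at most one audit, of intensity $\rho\mu_ia_i\le\rho(1+\gamma V_i)$.

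If $k\ge1$, then (9) gives $\bar\lambda=O(k\Theta/\gamma)$. Since $\mathbb Ee^{\mathrm{Poisson}(\lambda)}\le e^{2\lambda}$, Ville's inequality bounds the number of labels by $2\bar\lambda+\ln(4/\delta)$, except with probability $\delta/4$.

If $k=0$, then (9) gives $\bar\lambda\le\rho/\gamma=\delta/4$. In any run, the audits made while the running total of intensities is at most $\delta/4$ buy at most $\delta/4$ labels in expectation. So they buy none, except with probability $\delta/4$. ∎

### 4.4 Lower Bounds

We conclude by showing that the dataset size, the harm and the audit cost are each optimal up to logarithmic factors.

**Theorem 13.** Let $\epsilon\le1/8$ and $\delta\le1/4$. The following hold for binary classification with $0/1$ loss.

1. Without trusted data, achieving regret at most $\epsilon$ with probability $1-\delta$ requires $n=\Omega(\log(1/\delta)/\epsilon^2)$, even for one honest submission.
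2. Let $U=2k$ and $\mu\le1/k$. Without trusted data, every algorithm has $\mathbb E[\mathrm{Harm}_\epsilon]\ge k(1/2-\epsilon)$ on some instance, for any $n$.
3. For the same parameters and any $n$, achieving zero harm with probability $1-\delta$ requires $\Omega(k\log(1/\delta)/\epsilon^2)$ trusted labels in expectation.

*Proof.* We use a standard fact [Kaufmann et al., 2016, Lemma 1]. Any sequential procedure that distinguishes coins of bias $1/2\pm2\epsilon$ with error probability at most $\delta$ needs $\Omega(\log(1/\delta)/\epsilon^2)$ tosses in expectation, under either coin.

Let $x$ be uniform on $k$ points with hidden bits $\sigma_x$, and let $y=\sigma_x$ with probability $1/2+\alpha$. If a model predicts $\sigma_x$ at $x$ with probability $p_x$, its loss there exceeds that of the constant $\sigma_x$ by $2\alpha(1-p_x)$. When $\alpha=2\epsilon$, regret at most $\epsilon$ forces $p_x\ge3/4$, which identifies $\sigma_x$. Taking a single point, with $f_0\equiv0$ and $h_1\equiv1$, proves part 1.

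For the other parts, make two submissions for each $x$, one for each bit $b$. Each names the group $\{x\}$, its true mass and the constant model $b$, and includes a dataset drawn as if $\sigma_x=b$. One submission in each pair is honest. The joint distribution of the submissions does not depend on $\sigma$.

With $\alpha=1/2$, uniform $\sigma$ and no trusted data, the final model has $\mathbb Ep_x=1/2$. This proves part 2. With $\alpha=2\epsilon$, zero harm identifies every $\sigma_x$, and only trusted labels at $x$ carry information about $\sigma_x$. Applying the coin bound to each $x$, with the other bits fixed, proves part 3. ∎
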